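# The regularized least squares algorithm and the problem of learning intersections of arbitrarily many halfspaces through the origin

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational learning theory, Intersections of halfspaces, Convex cones, Sample complexity, Regularized least squares algorithm, Kernel

**Abstract.** We study intersections of any number of halfspaces through the origin, under the uniform distribution on $S^{n-1}$, with random classification noise of a fixed rate below $1/2$. For small $\epsilon$ and $n\ge 1/\epsilon$, we show that the sample complexity of learning this class to error $\epsilon$ is $n\exp(\tilde\Theta(1/\epsilon))$. We also show that, with a larger sample, the Average algorithm followed by one eigendecomposition and one regularized least squares regression learns the class in time $\mathrm{poly}(n)\exp(\tilde O(1/\epsilon^2))$. The classical bound is $n^{O(1/\epsilon^2)}$.

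## 1. Introduction

Minh [13] proved that regularized least squares in a reproducing kernel Hilbert space (RKHS) learns a noisy halfspace through the origin from $O(n/\epsilon^2)$ uniform examples on the sphere. He recovered the Average algorithm of Servedio [18] in the same framework, and suggested applying the method to further problems of computational learning theory.

We apply it to intersections of such halfspaces, with no bound on their number. These sets are the closed convex cones, and for $n\ge3$ they have infinite VC dimension. Klivans, O'Donnell and Servedio [10] showed that they can be learned under the uniform distribution in time $n^{O(1/\epsilon^2)}$.

We show that, under random classification noise, the dimension can be removed from the base of this bound at the cost of logarithmic factors in the exponent. We also determine the sample complexity: for small $\epsilon$ and $n\ge1/\epsilon$ it is $n\exp(\tilde\Theta(1/\epsilon))$. Throughout, tildes hide powers of $\log(1/\epsilon)$ only.

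Both algorithms of [13] play a part. For one halfspace, the Average algorithm finds the normal vector. For a cone, it finds an axis along which the cone is the region above a graph. Regularized least squares then estimates that graph.

### 1.1. Organization of the paper

Sections 2 and 3 describe the problem and earlier work. Section 4 gives the kernel and the algorithm. The results are stated in Section 5, and Section 6 contains their proofs.

## 2. The binary classification problem

Examples $(x_i,y_i)$ are drawn independently from a probability measure $\rho$ on $X\times\{-1,1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. We measure a classifier $h:X\to\{-1,1\}$ against the Bayes classifier:
$$\operatorname{err}(h)=\rho_X\{x: h(x)\ne\operatorname{sgn}f_\rho(x)\}.$$
A learner must achieve $\operatorname{err}(h)\le\epsilon$ with probability at least $1-\delta$. Its output need not belong to the target class. Running times are counted in real arithmetic, and all constants in $O(\cdot)$ are absolute.

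## 3. The problem of learning intersections of halfspaces

Let $n\ge2$, and let $W\subset S^{n-1}$ be any nonempty set, finite or infinite. By a *cone* we mean a set
$$C=\{x\in\mathbb R^n:\langle w,x\rangle\ge0\text{ for all }w\in W\}.$$
The target is $f_C=2\cdot\mathbf 1_C-1$, and $\rho_X$ is uniform on $S^{n-1}$.

### 3.1. Cones with random classification noise

Under random classification noise [1], each label is flipped independently with probability $\eta<1/2$. With $b=1-2\eta$, we have
$$f_\rho=bf_C,\qquad \Pr(h(x)\ne y)=\eta+b\operatorname{err}(h).\tag{1}$$

It suffices to learn under the standard Gaussian measure $\gamma$. Multiplying each example by an independent radius $R$, distributed as the norm of a Gaussian vector, gives Gaussian examples with the same labels.

Conversely, suppose that $h$ has Gaussian error $\epsilon'$. The points $x\in S^{n-1}$ with $\Pr_R(h(Rx)\ne f_C(x))>1/4$ have measure at most $4\epsilon'$. Draw $O(\log(1/(\epsilon\delta)))$ radii $R_j$ once, and classify $x$ by the majority of the values $h(R_jx)$. By the inequalities of Hoeffding and Markov, the error on the sphere is at most $4\epsilon'+\epsilon$ with probability at least $1-\delta$. Our algorithms include these two conversions.

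### 3.2. Previous work

Baum [2] learned two halfspaces through the origin, and Blum and Kannan [4] learned any constant number of halfspaces. Vempala [20] used principal component analysis to find the span of the normal vectors under $\gamma$. His running time is a fixed polynomial in $n$, but it grows with the dimension of that span, which may be $n$ here.

The bound $n^{O(1/\epsilon^2)}$ of [10] holds for all cones, because their Gaussian surface area is bounded. Pesenti, Slot and Wiedmer [16] obtained $n^{\tilde O(1/\epsilon^2)}$ for arbitrary label noise.

De, Nadimpalli, O'Donnell and Servedio [8] showed that an intersection of halfspaces close to the origin can be approximated using a number of halfspaces independent of $n$. They gave applications to learning and testing. Nadimpalli [14] sharpened their theorem. For cones his result gives $\exp(\tilde O(1/\epsilon^2))$ halfspaces, and hence sample complexity $n\exp(\tilde O(1/\epsilon^2))$ by a VC argument.

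This is the best earlier sample bound linear in $n$ that we know. We know of no earlier algorithm that learns all cones from random examples in time $\mathrm{poly}(n)\exp(\mathrm{poly}(1/\epsilon))$, even without noise.

## 4. RKHS and the regularized least squares algorithm

Let $K$ be a positive definite kernel with RKHS $\mathcal H_K$, and write $K_x=K(x,\cdot)$. For a sample $\mathbf z$ of size $m$ and $\lambda>0$, regularized least squares solves an $m\times m$ linear system to obtain
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.$$
Its population version is $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$, where $L_Kf=\int K_xf(x)\,d\rho_X(x)$.

Our kernel has a fine resolution on a small subspace $U$, and a coarser one in the remaining directions, which carry the subscript $Z$. For $0<\epsilon\le1/10$, put
$$\ell=\log(1/\epsilon),\qquad r=\lceil8\ell\rceil,\qquad \sigma_U^2=\epsilon^3/\ell,\qquad\sigma_Z^2=\epsilon/\ell .$$
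For either subscript let $q=\sqrt{1-\sigma^2}$ and $D=\lceil2\ell/\sigma^2\rceil$, so that $q^D\le\epsilon$. With the constant $c_1$ of Lemma 5, put
$$\Lambda=\exp(c_1\ell^3/\epsilon),\qquad k=\big\lceil20\ell(D_U+D_Z)\Lambda^2/\epsilon^4\big\rceil=\exp(O(\ell^3/\epsilon)).$$

Let $H_j$ and $H_\alpha$ denote the orthonormal Hermite polynomials in one and in several variables. Given subspaces $U\subset V$, write $x\in V$ as $u+z$, with $u\in U$ and $z\perp U$. Put $H_{\alpha,\alpha'}(x)=H_\alpha(u)H_{\alpha'}(z)$ and
$$M(x,t)=\sum_{|\alpha|\le D_U,\ |\alpha'|\le D_Z}q_U^{|\alpha|}q_Z^{|\alpha'|}H_{\alpha,\alpha'}(x)H_{\alpha,\alpha'}(t).$$
Let $N$ be the number of terms, let $\kappa^2=N/\epsilon^2$, and let $\chi$ be the indicator of $\{x:M(x,x)\le\kappa^2\}$. We use the bounded kernel
$$K(x,t)=\chi(x)\chi(t)M(x,t)\qquad(x,t\in V).\tag{2}$$

Below, $\Phi$ is the standard normal distribution function and $\Pi_V$ is the orthogonal projection onto $V$. For a unit vector $e$, write $x'=\Pi_{e^\perp}x$. A function $G$ on $e^\perp$ defines a classifier $h_G$ by
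$$h_G(x)=1\iff\Phi(-\langle e,x\rangle)\le G(x').$$

**Algorithm 1.**

1. From $m_1$ Gaussian examples, compute the mean label $\bar y$ and
$$a=\frac1{m_1}\sum_i y_ix_i,\qquad A=\frac1{m_1}\sum_i y_i(I-x_ix_i^T).$$
If $(1+\bar y/b)/2\le2\epsilon$, output the constant $-1$.
2. Let $e=a/\|a\|$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$, in decreasing order of eigenvalue, and let $v_i=0$ for $i>n$. Put
$$U=\operatorname{span}(e,v_1,\dots,v_r)\cap e^\perp,\qquad V=\operatorname{span}(e,v_1,\dots,v_k)\cap e^\perp .$$
3. Compute $f_{\mathbf z,\lambda}$ from $m_2$ new examples $(\Pi_Vx_i,y_i)$, with the kernel (2) and $\lambda=1/\epsilon$.
4. Output $h_{\hat F}$, where $\hat F(x')=\frac12\big(1+\lambda f_{\mathbf z,\lambda}(\Pi_Vx')/b\big)$.

## 5. Main results of the paper

In this section $\rho_X$ is uniform on $S^{n-1}$, $0<\epsilon\le1/10$, $0<\delta\le1/2$ and $\ell=\log(1/\epsilon)$.

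**Theorem 1.** *Let the labels come from any cone, with random classification noise of known rate $\eta<1/2$. Run with a small constant multiple of $\epsilon$, Algorithm 1 has error at most $\epsilon$ with probability at least $1-\delta$. It uses*
$$m=\Big(n\exp\big(O(\ell^3/\epsilon)\big)+\min\big\{n,\exp(\ell^3/\epsilon)\big\}^{O(\ell^2/\epsilon)}\Big)\frac{\log(2/\delta)}{(1-2\eta)^2}$$
*examples and runs in time polynomial in $m$.*

**Remark 1.** For fixed $\eta$ and $\delta$, the time is at most $\mathrm{poly}(n)\exp(O(\ell^5/\epsilon^2))$, where the degree of the polynomial is absolute. If $n\ge1/\epsilon$, it is also at most $n^{O(\ell^2/\epsilon)}$.

**Theorem 2.** *Under the same assumptions, error at most $\epsilon$ can be achieved with probability at least $1-\delta$ from*
$$m=n\exp\big(O(\ell^3/\epsilon)\big)\frac{\log(2/\delta)}{(1-2\eta)^2}$$
*examples, in time $\mathrm{poly}(m)\exp\exp(O(\ell^3/\epsilon))$.*

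**Theorem 3.** *There is a constant $c>0$ such that the following holds for $\epsilon\le c$ and $n\ge1/\epsilon$. Any algorithm that learns every cone to error $\epsilon$ with probability at least $1/2$ needs at least $n\exp(c/\epsilon)$ labels. This is so even without noise, and even if the algorithm chooses the points to be labelled.*

**Corollary 1.** *Let the conditional distribution of the labels be arbitrary. From $n\exp(O(\ell^3/\epsilon))\log(2/\delta)$ examples, with no bound on the running time, one can select a cone $\hat C$ such that, with probability at least $1-\delta$,*
$$\Pr(f_{\hat C}(x)\ne y)\le\inf_C\Pr(f_C(x)\ne y)+\epsilon .$$

**Remark 2.** Corollary 1 covers noise that decreases with the distance from the boundary, as in [13]. Our running time bounds are proved only for random classification noise.

## 6. Proofs of main results

### 6.1. Proof methodology

Approximating $f_C$ by polynomials, as in [10,16], leads to degree about $1/\epsilon^2$, because $f_C$ has a jump. We first integrate $\mathbf 1_C$ along the axis $e$. The resulting function $F$ is continuous and still determines $C$. By convexity, it has an $L^1$ approximation of degree $\tilde O(1/\epsilon)$ in the directions orthogonal to $U$.

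We then show that this approximation is close to a combination of ridge polynomials of total weight $\exp(\tilde O(1/\epsilon))$. This is analogous to Mansour's theorem for DNF formulas [12]. It gives both the reduction to $V$ and the sample bound of Theorem 2. The use of second moments to find $V$ follows Vempala [20].

For the upper bounds it suffices to prove error $O(\epsilon)$ with failure probability $O(\delta)$. Unmarked expectations, and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, are Gaussian. We use the following standard facts.

**(F1)** (Brascamp–Lieb [5].) If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\operatorname{Var}_\nu\varphi\le\mathbb E_\nu\|\nabla\varphi\|^2$.

**(F2)** (See [11].) If $G$ is $L$-Lipschitz, then $\mathbb E\exp(s(G-\mathbb EG))\le\exp(s^2L^2/2)$ for all real $s$. By Jensen's inequality, conditioning on an event of probability at least $\epsilon$ therefore changes $\mathbb EG$ by at most $L\sqrt{2\ell}$.

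**(F3)** (See [9].) A nonnegative random variable $\xi$ with a log-concave density satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$.

**(F4)** (Sudakov; see [21].) If a finite set $T$ is $\epsilon$-separated, then $\epsilon\sqrt{\log|T|}=O(\mathbb E\max_{t\in T}\langle t,x\rangle)$.

**(F5)** (Pinelis; see [13, Proposition 2].) Take $m\ge\log(2/\delta)$ independent copies of a Hilbert space valued variable of norm at most $B$. With probability at least $1-\delta$, their average is within $O(B\sqrt{\log(2/\delta)/m})$ of its mean.

**(F6)** (See [11].) Give a product of spheres $S^{d-1}$, $d\ge3$, its uniform measure and its Riemannian product metric. If $G$ is $L$-Lipschitz and $s>0$, then $\Pr(G\le\mathbb EG-s)\le\exp(-(d-2)s^2/(2L^2))$.

### 6.2. The Average algorithm

Let $p=\gamma(C)$, and take $m_1$ to be a large constant multiple of $k^2(n+\log(2/\delta))/(b\epsilon)^2$. With probability at least $1-\delta$, each of $\bar y$, $a$ and $A$ is within $b\epsilon/k$ of its mean, using the operator norm for $A$. This follows from Bernstein's inequality for $y\langle v,x\rangle$ and $y(1-\langle v,x\rangle^2)$, with a union bound over a $1/4$-net of unit vectors $v$ [21]. We work on this event.

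Since $\mathbb E\bar y=b(2p-1)$, stopping in step 1 implies $p\le3\epsilon$, and then the output has error at most $3\epsilon$. Otherwise $p\ge\epsilon$, which we assume from now on.

Let $\nu=\gamma(\cdot\mid C)$, $\mu=\mathbb E_\nu x$, $S=\mathbb E_\nu xx^T$ and $\Sigma=S-\mu\mu^T$. Then $\mathbb Ea=2bp\mu$ and $\mathbb EA=2bp(I-S)$. Thus $\hat\mu=a/(2bp)$ and $\hat B=A/(2bp)$ satisfy
$$\|\hat\mu-\mu\|\le\theta,\qquad\|\hat B-(I-S)\|\le\theta,\qquad\text{where }\theta=1/k\le\epsilon^2.\tag{3}$$
In particular $|\langle v,\mu\rangle|\le\theta$ for every unit vector $v\perp e$.

For a unit vector $v$, let $E_v$ denote Gaussian integration over the coordinate $x_v=\langle v,x\rangle$.

**Lemma 1.**

*(a) The matrix $I-\Sigma$ is positive semidefinite, and its trace is $\|\mu\|^2\le2\ell$.*

*(b) For $w\in W$, we have $\langle w,\mu\rangle\ge\epsilon$ and $w^TSw\le2\langle w,\mu\rangle^2$.*

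*(c) For a unit vector $v$ and a polynomial $\psi$ of degree at most $D$,*
$$\Big|\int_C(\psi-E_v\psi)\,d\gamma\Big|\le\Big(\sqrt{D\,v^T(I-\Sigma)v}+|\langle v,\mu\rangle|\Big)\|\psi\|_2 .$$

**Proof.** (a) Apply (F1) and (F2) to linear functions. Membership in $C$ is independent of $\|x\|$, so $\operatorname{tr}S=n$, which gives the trace.

(b) Under $\nu$, the variable $\langle w,x\rangle$ is nonnegative and has a log-concave density bounded by $1/(p\sqrt{2\pi})$. Its mean is therefore at least $p\sqrt{2\pi}/2\ge\epsilon$, and (F3) applies.

(c) We use an argument of Courtade and Fathi [7]. By (F1), the bilinear form $\mathbb E_\nu\langle\nabla\varphi,\nabla\varphi'\rangle-\operatorname{Cov}_\nu(\varphi,\varphi')$ is positive semidefinite. Its Cauchy–Schwarz inequality with $\varphi'=x_v$ gives
$$|\mathbb E_\nu(x_v\varphi-\partial_v\varphi)|\le\sqrt{v^T(I-\Sigma)v}\;\|\nabla\varphi\|_{L^2(\nu)}+|\langle v,\mu\rangle|\,\|\varphi\|_{L^2(\nu)}.$$
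Write $\psi=\sum_{j\ge0}H_j(x_v)\psi_j$, where $\psi_j$ does not depend on $x_v$, and take $\varphi=\sum_{j\ge1}j^{-1/2}H_{j-1}(x_v)\psi_j$. Then
$$x_v\varphi-\partial_v\varphi=\psi-E_v\psi,\qquad\|\varphi\|_2\le\|\psi\|_2,\qquad\|\nabla\varphi\|_2\le\sqrt D\,\|\varphi\|_2 .$$
Multiply the inequality by $p$ and use $p\|\cdot\|_{L^2(\nu)}\le\|\cdot\|_2$. $\square$

Since $I-S\preceq I-\Sigma$, part (a) and (3) show that
$$\text{the }(j+1)\text{st largest eigenvalue of }\hat B\text{ is at most }2\ell/j+\theta .\tag{4}$$

Let $Z$ be the orthogonal complement of $U$ in $e^\perp$. Write $x'=u+z$ with $u\in U$ and $z\in Z$.

**Lemma 2.** *There is a set $T\subset e^\perp$ such that*
$$C=\{x:\langle e,x\rangle\ge g(x')\},\qquad g(x')=\sup_{t\in T}\langle t,x'\rangle .$$
*Every $t\in T$ satisfies $\|t\|\le4\sqrt\ell/\epsilon$ and $\|\Pi_Zt\|\le12\sqrt\ell$. Moreover, $\mathbb E|g(z)|=O(\ell)$ and $\mathbb Eg(x')=O(\ell/\epsilon)$.*

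**Proof.** Let $w\in W$. By (3) and Lemma 1, $\langle w,\hat\mu\rangle\ge\langle w,\mu\rangle/2$ and $\|\hat\mu\|\le2\sqrt\ell$. Hence
$$\langle w,e\rangle\ge\frac{\langle w,\mu\rangle}{4\sqrt\ell}\ge\frac{\epsilon}{4\sqrt\ell}.\tag{5}$$
Let $T$ consist of the vectors $t_w=e-w/\langle w,e\rangle$. The condition $\langle w,x\rangle\ge0$ is equivalent to $\langle e,x\rangle\ge\langle t_w,x'\rangle$, and $\|t_w\|\le1/\langle w,e\rangle$. This gives the representation of $C$ and the first bound.

By (3) and (4), all eigenvalues of $I-\hat B$ are at least $-\theta$, and those belonging to $v_{r+1},\dots,v_n$ are at least $1/2$. The span of the latter vectors contains $Z$. Hence $S\succeq\frac12\Pi_Z-2\theta I$, and Lemma 1(b) yields
$$\|\Pi_Zw\|^2\le4\langle w,\mu\rangle^2+4\theta\le8\langle w,\mu\rangle^2 .$$
Together with (5), this gives $\|\Pi_Zt_w\|\le12\sqrt\ell$.

Next put $\xi=x-z$. It lies in $Z^\perp$, which has dimension at most $r+1$. Let $S_0$ be its second moment matrix on that space under $\nu$. A unit vector $v\in Z$ has $v^TSv\le1+\theta^2\le2$, so
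$$\|\langle w,\xi\rangle\|_{L^2(\nu)}\le\|\langle w,x\rangle\|_{L^2(\nu)}+\sqrt2\,\|\Pi_Zw\|\le6\langle w,\mu\rangle .$$
For $x\in C$ we have $-\langle w,z\rangle\le\langle w,\xi\rangle$. The Cauchy–Schwarz inequality and (5) now give
$$\langle t_w,z\rangle\le\frac{\langle w,\xi\rangle}{\langle w,e\rangle}\le24\sqrt\ell\,\|S_0^{-1/2}\xi\| .$$
The right side does not depend on $w$. Thus $\mathbb E_\nu g(z)\le24\sqrt{\ell(r+1)}=O(\ell)$.

On $Z$ the function $g$ is $12\sqrt\ell$-Lipschitz. So (F2) gives $0\le\mathbb Eg(z)=O(\ell)$, and then $\mathbb E|g(z)|=O(\ell)$. The last claim follows from $g(u+z)\le g(z)+4\sqrt\ell\,\|u\|/\epsilon$. $\square$

Define
$$F(x')=\Phi(-g(x'))=\Pr(x\in C\mid x').$$
Then $f_C=h_F$. The variable $\Phi(-\langle e,x\rangle)$ is uniform on $[0,1]$ and independent of $x'$. Consequently, for every measurable $G$,
$$\operatorname{err}(h_G)\le\|G-F\|_1 .\tag{6}$$

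### 6.3. Approximation by ridge polynomials

Let $P$ be the Ornstein–Uhlenbeck operator on $e^\perp$ given by
$$PG(u+z)=\mathbb E\,G(q_Uu+\sigma_U\tilde u+q_Zz+\sigma_Z\tilde z),$$
where $\tilde u\in U$ and $\tilde z\in Z$ are independent standard Gaussian vectors. It multiplies $H_\alpha(u)H_{\alpha'}(z)$ by $q_U^{|\alpha|}q_Z^{|\alpha'|}$. Let $P_0$ keep these multipliers for $|\alpha|\le D_U$, $|\alpha'|\le D_Z$, and replace the others by zero. Then $\|P-P_0\|\le\epsilon$ on $L^2$. Smoothing followed by truncation is also used in [16].

**Lemma 3.** $\|P_0F-F\|_1=O(\epsilon)$.

**Proof.** Fix $x'=u+z$, and choose $t$ in the closure of $T$ with $g(x')=\langle t,x'\rangle$. Since $g\ge\langle t,\cdot\rangle$ everywhere,
$$PF(x')\le\mathbb E\,\Phi(-g(x')+s+\zeta),\qquad s=(1-q_U)\langle t,u\rangle+(1-q_Z)\langle t,z\rangle .$$
Here $\zeta$ is a centered normal variable of variance $\sigma_U^2\|\Pi_Ut\|^2+\sigma_Z^2\|\Pi_Zt\|^2\le160\epsilon$.

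We have $0\le\Phi'\le1$, $|\Phi''|\le1$ and $1-q\le\sigma^2$. Taylor's formula therefore gives
$$PF(x')-F(x')\le160\epsilon+\sigma_U^2\frac{4\sqrt\ell}{\epsilon}\|u\|+\sigma_Z^2|g(z)| .$$
By Lemma 2, the right side has mean $O(\epsilon)$. Since $PF-F$ has mean zero, $\|PF-F\|_1=2\,\mathbb E(PF-F)_+=O(\epsilon)$. Finally, $\|PF-P_0F\|_2\le\epsilon$. $\square$

The next lemma is the sparsification theorem of Nadimpalli [14], to whom the statement and the method should be credited. We include a proof for completeness.

**Lemma 4.** *Let $T$ be bounded and $g=\sup_{t\in T}\langle t,\cdot\rangle$. There are $t_1,\dots,t_J\in T$ and real numbers $a_1,\dots,a_J$ such that $\log J=O((\mathbb Eg)^2/\epsilon^2)$ and*
$$\big\|g-\max_i(\langle t_i,\cdot\rangle+a_i)\big\|_2\le4\epsilon .$$

**Proof.** At a cost of $\epsilon$ in $L^2$, replace $T$ by a finite subset. Let $\{t_i\}$ be a maximal $\epsilon$-separated subset of it. Fact (F4) bounds $J$. For each $t\in T$ choose $\Delta_t$ with $\|\Delta_t\|\le\epsilon$ and $t+\Delta_t\in\{t_i\}$.

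Let $\beta=(1+\log|T|)/\epsilon$. For $0\le s\le1$ put
$$l_{t,s}(x)=\langle t+s\Delta_t,x\rangle+a_t(s),\qquad g_s=\frac1\beta\log\sum_t\exp(\beta l_{t,s}),\qquad\omega_{t,s}=\exp\big(\beta(l_{t,s}-g_s)\big).$$
The weights $\omega_{t,s}$ sum to one. They are log-concave in $x$, because $g_s$ is convex. Let $\nu_{t,s}$ be the probability measure proportional to $\omega_{t,s}\gamma$, and define the shifts by
$$a_t(0)=0,\qquad a_t'(s)=-\mathbb E_{\nu_{t,s}}\langle\Delta_t,x\rangle .$$
The right side is smooth in $s$ and in the shifts. It is also bounded, since integration by parts gives $\mathbb E_{\nu_{t,s}}x=\mathbb E_{\nu_{t,s}}\nabla\log\omega_{t,s}$, which has norm at most $2\beta\max_t\|t\|$. So a solution exists on $[0,1]$.

Now $\partial_sg_s=\sum_t\omega_{t,s}(\langle\Delta_t,x\rangle+a_t'(s))$. By Jensen's inequality and (F1),
$$\|\partial_sg_s\|_2^2\le\sum_t(\mathbb E\omega_{t,s})\operatorname{Var}_{\nu_{t,s}}\langle\Delta_t,x\rangle\le\epsilon^2 .$$
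Hence $\|g_1-g_0\|_2\le\epsilon$. Each $g_s$ is uniformly within $\epsilon$ of $\max_tl_{t,s}$, and at $s=1$ all slopes belong to $\{t_i\}$. $\square$

An *atom* is a function $\pm H_\alpha(u)H_j(\langle v,z\rangle)$ with $|\alpha|\le D_U$, $j\le D_Z$ and $v$ a unit vector in $Z$. For $j=0$ no vector is needed. Atoms have $L^2$ norm one, and are eigenfunctions of $P_0$ with eigenvalues in $[0,1]$.

**Lemma 5.** *For a suitable absolute constant $c_1$, there is a function $\Psi$ such that $\Psi/\Lambda$ is a convex combination of atoms and $\|P_0F-\Psi\|_2\le2\epsilon$.*

**Proof.** Apply Lemma 4 to the set $T$ of Lemma 2, so that $\log J=O(\ell^2/\epsilon^4)$. Now let $\beta=(1+\log J)/\epsilon$, and put
$$\tilde g=\frac1\beta\log\sum_i\exp\big(\beta(\langle t_i,x'\rangle+a_i)\big),\qquad\tilde F=\Phi(-\tilde g),\qquad\Psi=P_0\tilde F .$$
Then $\|g-\tilde g\|_2\le5\epsilon$. As $\Phi'\le2/5$, we get $\|P_0F-\Psi\|_2\le2\epsilon$.

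We bound the derivatives of $\tilde F$ by the usual calculation for a smooth maximum (compare [6]). Let $\omega_i=\exp(\beta(\langle t_i,x'\rangle+a_i-\tilde g))$ and $M_j=\sum_i\omega_i(\Pi_Zt_i)^{\otimes j}$. Then
$$\nabla_z\tilde g=M_1,\qquad\nabla_zM_j=\beta(M_{j+1}-M_j\otimes M_1).$$
By induction on $j\ge1$, the tensor $\nabla_z^j\tilde F$ is a sum of at most $(2j)^j$ terms. Up to a permutation of indices, each has the form
$$\pm\beta^{j-i}\Phi^{(i)}(-\tilde g)\,M_{j_1}\otimes\dots\otimes M_{j_s},\qquad1\le i\le j,\quad j_1+\dots+j_s=j .$$
Indeed, differentiating one such term produces at most $2j+1$ terms of the next order.

Fourier inversion gives $|\Phi^{(i)}|\le i^i$. Also $\sum_i\omega_i=1$ and $\|\Pi_Zt_i\|\le12\sqrt\ell$. So $\nabla_z^j\tilde F$ is $(24j^2\beta\sqrt\ell)^j$ times a convex combination of products $w_1\otimes\dots\otimes w_j$ of vectors in the unit ball of $Z$. The symmetrization of such a product is
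$$\frac1{j!}\,\mathbb E\Big[s_1\cdots s_j\Big(\sum_is_iw_i\Big)^{\otimes j}\Big],$$
with independent random signs $s_i$. Since $j^j/j!\le\exp(j)$, the symmetric tensor $\nabla_z^j\tilde F(x')$ belongs, for every $x'$, to the compact convex set
$$(66j^2\beta\sqrt\ell)^j\operatorname{conv}\{\pm v^{\otimes j}:v\in Z,\ \|v\|=1\}.$$
The tensor $\mathbb E[H_\alpha(u)\nabla_z^j\tilde F]$ belongs to the same set, because $\mathbb E|H_\alpha|\le1$. Write it accordingly as $\sum_v\tau_vv^{\otimes j}$. Gaussian integration by parts shows that the Hermite component of $\tilde F$ with index $\alpha$ in $u$ and degree $j$ in $z$ is
$$\frac1{\sqrt{j!}}\sum_v\tau_vH_\alpha(u)H_j(\langle v,z\rangle).$$
For $j=0$ the coefficient is at most one in absolute value. Summing over $\alpha$ and $j$, we find that $\Psi$ is a combination of atoms of total weight at most
$$(D_U+1)^r(D_Z+1)(66D_Z^2\beta\sqrt\ell)^{D_Z}\le\exp(c_1\ell^3/\epsilon).\qquad\square$$

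Let $E^V$ denote conditional expectation given $\Pi_Vx'$. Since $U\subset V$, the operators $E^V$ and $P_0$ are diagonal in a common Hermite basis, and so commute.

**Proposition 1.** $\|F-P_0E^VF\|_1=O(\epsilon)$ *and* $\|F-E^V\Psi\|_1=O(\epsilon)$.

**Proof.** Let $v$ be a unit vector orthogonal to $e$ and to $V$. It is orthogonal to $v_1,\dots,v_k$, so (3) and (4) give
$$v^T(I-\Sigma)v=v^T(I-S)v+\langle v,\mu\rangle^2\le2\ell/k+2\theta+\theta^2\le5\ell/k .$$
An atom $\psi$ depends only on $\Pi_Vx'$ and on at most one such coordinate $x_v$. Thus $\psi-E^V\psi$ is either zero or $\psi-E_v\psi$. By Lemma 1(c) and the choice of $k$,
$$|\langle F,\psi-E^V\psi\rangle|=\Big|\int_C(\psi-E^V\psi)\,d\gamma\Big|\le\sqrt{\frac{5\ell(D_U+D_Z)}k}+\frac1k\le\frac{\epsilon^2}\Lambda .$$

Put $\Delta=(I-E^V)P_0F$. Since atoms are eigenfunctions of $P_0$, we have $|\langle\Delta,\psi\rangle|\le\epsilon^2/\Lambda$ for every atom. Lemma 5 then gives
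$$\|\Delta\|_2^2=\langle\Delta,P_0F-\Psi\rangle+\langle\Delta,\Psi\rangle\le2\epsilon\|\Delta\|_2+\epsilon^2 .$$
Hence $\|\Delta\|_2\le3\epsilon$, and Lemma 3 proves the first claim. The second follows from $\|E^V(P_0F-\Psi)\|_2\le2\epsilon$. $\square$

### 6.4. The regularized least squares algorithm

**Proof of Theorem 1.** Condition on the first sample. In step 3 the marginal is standard Gaussian on $V$, and the regression function is $f_\rho=b(2E^VF-1)$, so $|f_\rho|\le b$. The integral operator is $L_Kf=\chi P_0(\chi f)$, which has norm at most one. Consequently $\|f\|_2\le\|f\|_K$ on $\mathcal H_K$, and $\|L_Kf\|_K\le\|f\|_2$ on $L^2$.

Since $\mathbb EM(x,x)\le N$, Markov's inequality gives $\|1-\chi\|_2\le\epsilon$. Hence
$$\|L_Kf_\rho-P_0f_\rho\|_1\le\|(1-\chi)f_\rho\|_2+\|1-\chi\|_2\|P_0f_\rho\|_2\le2b\epsilon .$$
Moreover,
$$\|\lambda f_\lambda-L_Kf_\rho\|_2=\|(L_K+\lambda I)^{-1}L_K^2f_\rho\|_2\le b/\lambda=b\epsilon .$$

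For the sample error we argue as in [19,13]. Let $\xi=(y-f_\lambda(x))K_x$, whose mean is $\lambda f_\lambda$. Let $L_{\mathbf z}f=m_2^{-1}\sum_if(x_i)K_{x_i}$, a positive operator on $\mathcal H_K$. The normal equations give
$$f_{\mathbf z,\lambda}-f_\lambda=(L_{\mathbf z}+\lambda I)^{-1}\Big(\frac1{m_2}\sum_i\xi_i-\mathbb E\xi\Big).$$
We have $\|f_\lambda\|_K\le1$, so $\|\xi\|_K\le\kappa(1+\kappa)\le2\kappa^2$. Take $m_2$ to be a large constant multiple of $\kappa^4\log(2/\delta)/(b\epsilon)^2$. By (F5), $\lambda\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le b\epsilon$ with probability at least $1-\delta$.

Adding the three estimates gives $\|\lambda f_{\mathbf z,\lambda}-P_0f_\rho\|_1\le4b\epsilon$. Since $P_01=1$, this says that $\|\hat F-P_0E^VF\|_1\le2\epsilon$. Proposition 1 and (6) now yield $\operatorname{err}(h_{\hat F})=O(\epsilon)$.

Finally,
$$N\le(D_U+1)^r(\min\{n,k\}+1)^{D_Z}\le\min\{n,\exp(\ell^3/\epsilon)\}^{O(\ell^2/\epsilon)},$$
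so $m_1+m_2$ has the stated size. The eigendecomposition, the evaluation of the kernel and the linear system all take time polynomial in $m_1+m_2$. $\square$

### 6.5. The sample complexity

**Proof of Theorem 2.** Keep steps 1 and 2 of Algorithm 1. Applied to an atom of degree $j\ge1$ and direction $v$, the operator $E^V$ gives either zero or $\|\Pi_Vv\|^j$ times an atom with direction in $V\cap Z$. It fixes the atoms with $j=0$. Hence $E^V\Psi/\Lambda$ is a convex combination of atoms that depend only on $\Pi_Vx'$.

Following Maurey [17], draw $R=\lceil\Lambda^2/\epsilon^2\rceil$ atoms $\psi_i$ independently from this combination. The expected value of $\|E^V\Psi-\frac\Lambda R\sum_i\psi_i\|_2^2$ is at most $\Lambda^2/R\le\epsilon^2$, so some choice attains this bound.

For unit vectors $v$ and $v'$,
$$\|H_j(\langle v,\cdot\rangle)-H_j(\langle v',\cdot\rangle)\|_2^2=2(1-\langle v,v'\rangle^j)\le j\|v-v'\|^2 .$$
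At a further cost of $\epsilon$, we may therefore take all directions from a net of mesh $\epsilon/(\Lambda\sqrt{D_Z})$ on the unit sphere of $V\cap Z$. This space has dimension at most $k$, and a normalized grid provides such a net. The set $\mathcal G$ of all resulting sums $\frac\Lambda R\sum_i\psi_i$ satisfies
$$\log|\mathcal G|=O\big(Rk\log k\big)=\exp(O(\ell^3/\epsilon)).$$

By Proposition 1 and (6), some $G\in\mathcal G$ has $\operatorname{err}(h_G)=O(\epsilon)$. Draw $O(\log(|\mathcal G|/\delta)/(b\epsilon)^2)$ new examples, and output the $h_G$ that makes the fewest mistakes on them. By Hoeffding's inequality and (1), its error is $O(\epsilon)$ with probability at least $1-\delta$. Exhaustive search gives the running time. $\square$

**Proof of Corollary 1.** We use the counting argument of Benedek and Itai [3]. Let $m$ be the sample size in Theorem 2 for $\eta=0$, $\delta=1/2$ and accuracy $\epsilon/4$. Once the unlabelled points and the internal randomness are fixed, the learner has at most $2^m$ possible outputs.

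Consider a finite family of cones whose pairwise symmetric differences have measure greater than $\epsilon/2$. Each output is accurate for at most one member. Averaging over the family shows that it has at most $2^{m+1}$ members. A maximal such family approximates every cone within $\epsilon/2$. Minimize the empirical error over it on $O((m+\log(2/\delta))/\epsilon^2)$ examples, and apply Hoeffding's inequality. $\square$

### 6.6. The lower bound

We use a conical version of Nazarov's random polytope [15], a construction also used for lower bounds in [10].

**Proof of Theorem 3.** Let $d=n-1\ge4$ and $0<a\le1$. Put
$$s_0=(1+ad)^{-1/2},\qquad s_1=s_0\sqrt{1+a},\qquad Q=(1-s_0^2)^{(d-2)/2}.$$
Then $1-s_1^2=(1-s_0^2)(1-1/d)$. Let $\omega(s)$ be the normalized measure of a cap $\{\vartheta\in S^{d-1}:\langle v,\vartheta\rangle>s\}$, where $v$ is a unit vector.

*Estimates for caps.* A change of variables shows that, for $s>0$, $\omega(s)$ is proportional to
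$$(1-s^2)^{(d-1)/2}\int_0^1t^{(d-3)/2}\big(1-(1-s^2)t\big)^{-1/2}dt .$$
Comparing the integrands gives
$$\omega(s_1)\ge(1-1/d)^{(d-1)/2}\,\frac{s_0}{s_1}\,\omega(s_0)\ge0.42\,\omega(s_0).\tag{7}$$
The projection of a uniform $\vartheta$ onto a plane has a uniform angle, independent of its length. The length exceeds $s$ with probability $(1-s^2)^{(d-2)/2}$. As $\arccos(s_0/s_1)=\arctan\sqrt a\ge\pi\sqrt a/4$, it follows that
$$\omega(s_0)\ge(1-s_1^2)^{(d-2)/2}\,\frac{\arccos(s_0/s_1)}\pi\ge\frac{Q\sqrt a}7 .\tag{8}$$
Now take two caps with the same $s\ge s_0$ and with centers at angle $\phi$. Projecting onto a plane through the centers shows that their symmetric difference has measure at most $Q\phi/\pi$.

*The random cone.* Write $x=(x_1,x')\in\mathbb R\times\mathbb R^d$, and let $J=\lfloor1/\omega(s_0)\rfloor\ge2$. For independent uniform $v_1,\dots,v_J\in S^{d-1}$, define
$$C_{\mathbf v}=\{x:\langle v_i,x'\rangle\le s_0\sqrt d\,x_1\text{ for all }i\}.$$
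The variable $\tau=\sqrt d\,x_1/\|x'\|$ has Student's distribution with $d$ degrees of freedom, and is independent of $x'/\|x'\|$. Its density on $[1,\sqrt2]$ is bounded below uniformly in $d$. So the band $\mathcal B=\{1\le\tau\le\sqrt{1+a}\}$ has measure at least $c_0a$, for an absolute constant $0<c_0\le1$.

For $x\in\mathcal B$ we have $s_0\tau\in[s_0,s_1]$. Since $1/2\le J\omega(s_0)\le1$, estimate (7) gives
$$\Pr_{\mathbf v}(x\in C_{\mathbf v})=(1-\omega(s_0\tau))^J\in[1/4,\ \exp(-0.21)].$$

Fix a classifier $h$, and let $G(\mathbf v)$ be its error for the target $C_{\mathbf v}$, conditional on $\mathcal B$. The last display implies $\mathbb EG\ge1/6$. Moving one $v_i$ through an angle $\phi$ changes $G$ by at most $Q\phi/\pi$. Thus $G$ is $L$-Lipschitz on the product of spheres, where $L^2=JQ^2/\pi^2\le Q/\sqrt a$ by (8).

Take $a=12\epsilon/c_0$, which is at most one for small $\epsilon$. Then $\operatorname{err}(h)\le\epsilon$ implies $G\le1/12$, and (F6) gives
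$$\Pr_{\mathbf v}(\operatorname{err}(h)\le\epsilon)\le\exp\Big(-\frac{(d-2)\sqrt a}{288\,Q}\Big).$$

*Counting outputs.* Fix the internal randomness and the unlabelled examples of a learner that sees at most $m$ labels. It has at most $2^m$ possible outputs, whether or not it chooses its points. By a union bound, success with probability at least $1/2$ requires
$$m+1\ge\frac{(d-2)\sqrt a}{288\,Q}.$$
Since $n\ge1/\epsilon$, we have $ad\ge1$, and therefore
$$\log\frac1Q=\frac{d-2}2\log\Big(1+\frac1{ad}\Big)\ge\frac{d-2}{2(1+ad)}\ge\frac1{8a}.$$
Hence $m\ge n\exp(c/\epsilon)$ for all $\epsilon\le c$, if $c$ is a small enough absolute constant. $\square$

## 7. Conclusion and future directions

Under the uniform distribution on the sphere, intersecting arbitrarily many halfspaces through the origin leaves the sample complexity linear in $n$. For small $\epsilon$ and $n\ge1/\epsilon$, it changes the dependence on the accuracy from polynomial to $\exp(\tilde\Theta(1/\epsilon))$. Under random classification noise, the two algorithms studied in [13], joined by one eigendecomposition, learn the whole class in time $\mathrm{poly}(n)\exp(\tilde O(1/\epsilon^2))$.

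Two questions remain open. Theorem 1 gives time $\exp(\tilde O(1/\epsilon))$ when $n$ is polynomial in $1/\epsilon$, but we do not know whether time $\mathrm{poly}(n)\exp(\tilde O(1/\epsilon))$ is possible for all $n$. We also do not know whether our running time extends to monotonic noise, for which Corollary 1 bounds only the sample size.
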